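# Every connected network on three or more nodes has a node whose jamming leaves over a quarter of its Fiedler value

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the connectivity jamming game of Liu, Garnaev and Trappe, the cost of attacking a node is the Fiedler value of the network that remains. This paper asks whether a network can be fragile everywhere, so that every such cost is a small fraction of the Fiedler value $\lambda$ of the intact network. We prove that every connected undirected graph with $n\ge3$ nodes and arbitrary positive link weights has a node of cost greater than $\lambda/4$. Any node with the largest diagonal entry of $(L-\frac{\lambda}{4}I)^{-1}$ qualifies, where $L$ is the Laplacian. The constant $1/4$ is best possible. Among connected unweighted graphs with $n\ge410$ nodes, the cycle uniquely minimizes the ratio of the largest cost to $\lambda$. The proof combines a maximum principle for the resolvent with an eigenvalue inequality for signed Laplacians.

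## 1. INTRODUCTION

A jammer that silences a node removes all of its links. Liu, Garnaev and Trappe [1] measure the outcome by the Fiedler value $\bar\lambda_i$ of the graph left after node $i$ is deleted. They treat $\bar\lambda_i$ as the cost of the attack in a stochastic game between the jammer and a scanning authority. Their equilibria depend on how the jammer's hiding cost compares with the numbers $\bar\lambda_1,\dots,\bar\lambda_n$, and the largest of these governs whether the attack can spread to all nodes.

In [1], these numbers enter the game as free parameters, although they all come from one graph. The smallest can be zero, because the graph may have a cut vertex. *How small can the largest be, compared with the Fiedler value $\lambda$ of the intact network?*

Every connected graph has a node that is not a cut vertex, so the largest cost is positive when $n\ge3$. Our question asks for the quantitative form of this fact. Some loss is unavoidable: deleting any node of a long cycle divides the Fiedler value by almost four. This paper makes the following contributions:

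(1) Every connected weighted graph with $n\ge3$ has an explicit node $v$ with $\bar\lambda_v>\lambda/4$, and $1/4$ is optimal (Theorem 1).

(2) Every connected unweighted graph with $n\ge3$, other than a cycle, has a node of cost greater than $\lambda/3.98$. This identifies the exact worst case among unweighted graphs for each $n\ge410$ (Theorem 2).

(3) If the accumulated hiding cost exceeds the smallest attack cost and is at most $\lambda/4$, then the node $v$ is neither attacked nor scanned in any stationary equilibrium. Here too $1/4$ is optimal (Theorem 3).

Section 2 reviews related works, and Section 3 fixes the model. Section 4 develops the spectral estimates. Section 5 proves the bounds on the largest cost, and Section 6 applies them to the game. Section 7 concludes.

## 2. RELATED WORKS

In [2], Fiedler proved that $\bar\lambda_i\ge\lambda-1$ for unweighted graphs. This gives $\bar\lambda_i>\lambda/4$ only when $\lambda>4/3$, and it gives nothing when $\lambda\le1$. In [3], the closest earlier work, Kirkland studied $\lambda-\bar\lambda_i$ and $\bar\lambda_i/\lambda$ at a given node, with attainable bounds and their equality cases. In [4], the Fiedler vector is used to bound $\bar\lambda_i$ from above and so to locate harmful deletions. In [5], matrix concentration gives lower bounds under random node deletion, with additive errors that depend on the weights. In [6], the effect of cutting an edge of a metric graph is examined. We know of no earlier bound $\max_i\bar\lambda_i\ge c\lambda$ with an absolute constant $c>0$.

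Our proof borrows two ideas. The first is to center a test map by a group action, which goes back to Hersch [7]. We use a linear normalization of the kind introduced by Petty [8]. In [9], Milman combined a related normalization with quadratic test functions to bound an even eigenvalue of the Hilbert–Brunn–Minkowski operator. The planar case of his result is a continuous relative of Lemma 1, with the same factor four. A different comparison of signed and unsigned graph eigenvalues, based on Cheeger inequalities, appears in [10].

The second idea is to sum effective resistances over the links at a node. Such sums occur in Foster's theorem [11] and define the resistance curvature of [12]. The trace in Lemma 2 is a version of this sum at a nonzero spectral parameter.

## 3. FORMULATION OF THE PROBLEM

### 3.1. Cost of a connectivity attack

Let $\Gamma$ be a connected undirected graph on nodes $1,\dots,n$, where $n\ge3$. Each link has a weight $w_{ij}>0$, and $w_{ij}=0$ for other pairs. The graph is *unweighted* if all links have weight one, as in [1]. With $L$ the Laplacian and $\mathbf1$ the all-ones vector, put

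$$E(x)=x^TLx=\sum_{i<j}w_{ij}(x_i-x_j)^2,\qquad \operatorname{Var}(x)=\min_c\|x-c\mathbf1\|^2 .$$

The Fiedler value $\lambda$ is the second smallest eigenvalue of $L$, so $E(x)\ge\lambda\operatorname{Var}(x)$.

The cost $\bar\lambda_v$ is the Fiedler value of $\Gamma\setminus\{v\}$. We write $E_v$ and $\operatorname{Var}_v$ for the two forms of that graph, which ignore the coordinate $v$. Note that $\operatorname{Var}_v\le\operatorname{Var}$. Unit vectors are denoted by $e_i$ and all-ones matrices by $J$.

Deleting a node from the unweighted $n$-cycle leaves a path. Hence every node of the cycle has cost $c_n\lambda$, where

$$c_n=\frac{\sin^2\big(\pi/(2n-2)\big)}{\sin^2(\pi/n)}\longrightarrow\frac14 . \tag{1}$$

For example, $c_4=1/2$, $c_{10}\approx0.316$ and $c_{100}\approx0.255$.

### 3.2. The scanning game

In the game of [1], the authority scans a node $i$ and the jammer selects a node $j$. If $i\ne j$, the jammer pays $\bar\lambda_j$ and play ends. Otherwise the jammer pays a hiding cost $C_h$, and play continues with probability $\gamma\in[0,1)$. The value $V_\gamma$ equals the value of the matrix game

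$$A_{ij}=\begin{cases}C_h+\gamma V_\gamma,&i=j,\\ \bar\lambda_j,&i\ne j.\end{cases}\tag{2}$$

A stationary equilibrium is a pair of optimal mixed strategies in (2): $p$ for the authority, who maximizes, and $q$ for the jammer. We call $C^*=C_h/(1-\gamma)$ the accumulated hiding cost.

## 4. SPECTRAL ESTIMATES FOR A JAMMED NODE

We first show that changing the signs of links cannot create two eigenvalues below $\lambda/4$. We then show that a low cost at a maximum of the resolvent's diagonal yields a signing with two small eigenvalues.

### 4.1. Signed networks

For signs $\sigma_{ij}=\sigma_{ji}\in\{-1,1\}$, define the symmetric matrix $L^\sigma$ by

$$x^TL^\sigma x=\sum_{i<j}w_{ij}(x_i-\sigma_{ij}x_j)^2 .$$

**Lemma 1.** *For every signing, the two smallest eigenvalues $\mu_1\le\mu_2$ of $L^\sigma$ satisfy*

$$\lambda\le2(\mu_1+\mu_2)+\frac{(\mu_2-\mu_1)^2}{3\lambda}. \tag{3}$$

*Proof.* Take orthonormal eigenvectors for $\mu_1$ and $\mu_2$, and let $P_j\in\mathbb R^2$ list their entries at node $j$. The points $P_j$ span $\mathbb R^2$, so $Q\mapsto\sum_j|QP_j|$ is a norm on $2\times2$ matrices. It therefore attains a minimum on the closed set $\det Q=1$.

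For a minimizer $Q$, write $QP_j$ as a complex number $\psi_j=r_je^{\mathrm i\theta_j}$, and put $\Psi_j=r_je^{2\mathrm i\theta_j}$. Differentiating along $e^{sS}Q$, for symmetric $S$ of trace zero, gives $\sum_j\Psi_j=0$. This remains true if $\psi$ is multiplied by a nonzero complex constant. So we may assume that

$$\sum_jr_j^2=1,\qquad \delta:=\sum_j\psi_j^2\ \text{ is real and nonnegative}.$$

Since $\delta=\sum_j(r_j-c)\Psi_j$ for every $c$, the Cauchy–Schwarz inequality gives $\delta^2\le\operatorname{Var}(r)$.

For a link $ij$, put $\alpha=\theta_i-\theta_j$. Then

$$|\Psi_i-\Psi_j|^2=(r_i-r_j)^2+4r_ir_j\sin^2\alpha,$$

$$|\psi_i-\sigma_{ij}\psi_j|^2=(r_i-r_j)^2+2r_ir_j(1-\sigma_{ij}\cos\alpha).$$

Because $\sin^2\alpha\le2(1-\sigma_{ij}\cos\alpha)$,

$$|\Psi_i-\Psi_j|^2+3(r_i-r_j)^2\le4|\psi_i-\sigma_{ij}\psi_j|^2 .$$

Multiply by $w_{ij}$, sum over the links, and apply $E\ge\lambda\operatorname{Var}$ to $\operatorname{Re}\Psi$, $\operatorname{Im}\Psi$ and $r$. This gives

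$$\lambda+3\lambda\delta^2\le4\,\psi^*L^\sigma\psi .$$

The vectors $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ form an orthogonal basis of the span of the two eigenvectors, with squared norms $(1\pm\delta)/2$. Their Rayleigh quotients thus sum to $\mu_1+\mu_2$ and differ by at most $\mu_2-\mu_1$. Hence

$$\lambda\le2(\mu_1+\mu_2)+2\delta(\mu_2-\mu_1)-3\lambda\delta^2 .$$

Maximizing over $\delta$ proves (3). □

### 4.2. The neighborhood of a node

Multiplying all weights by a constant does not change the ratios $\bar\lambda_i/\lambda$. For the rest of this section, scale them so that

$$3.98\le\lambda\le4,\qquad a:=\frac1{\lambda-1}<0.336 . \tag{4}$$

Call a node $v$ *cheap* if $\bar\lambda_v\le1$. Write

$$G=(L-I)^{-1}=H-J/n,\qquad\text{where } 0\preceq H\preceq aI\ \text{ and }\ \ker H=\mathbb R\mathbf1 .$$

Fix a node $v$, and put

$$g=G_{vv},\qquad h=He_v,\qquad k=h_v=g+\frac1n,\qquad \eta=k\mathbf1-h=g\mathbf1-Ge_v .$$

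Then $k>0$, so $1+g>0$. Let $N$ be the set of neighbors of $v$, and put $\langle x,x'\rangle=\sum_{u\in N}w_{uv}x_ux'_u$. We have

$$\eta_v=0,\qquad (L-I)\eta=-g\mathbf1-e_v,\qquad \mathbf1^T\eta=nk,\qquad \langle\eta,\mathbf1\rangle=1+g . \tag{5}$$

The last identity is row $v$ of the second. Since $H^2\preceq aH$, we also have

$$\|h\|^2\le ak . \tag{6}$$

Let $L_{[v]}$ be $L$ without row and column $v$, and let $M=L_{[v]}-I+J/(n-1)$. For a vector $x$ on $\Gamma\setminus\{v\}$, extended by $x_v=0$,

$$x^TMx=E(x)-\operatorname{Var}_v(x)=\langle x,x\rangle+E_v(x)-\operatorname{Var}_v(x). \tag{7}$$

This is at least $\operatorname{Var}(x)/a$, so $M$ is positive definite. Define an operator $R=R_v$ on $\mathbb R^N$ by

$$(Rx)_u=\sum_{j\in N}(M^{-1})_{uj}w_{jv}x_j .$$

It is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. Vectors are restricted to $N$ before $R$ is applied. The Cauchy–Schwarz inequality for $M$ gives

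$$x_u^2\le(M^{-1})_{uu}\,x^TMx,\qquad \langle x,x\rangle^2\le\langle x,Rx\rangle\,x^TMx . \tag{8}$$

**Lemma 2.** *Assume (4).*

*(a) For every node $v$ and every $u\ne v$,*

$$(M^{-1})_{uu}=2\eta_u+G_{uu}-g-\frac{\eta_u^2}{1+g}. \tag{9}$$

*Consequently,*

$$\operatorname{tr}R=2+2g+\sum_{u\in N}w_{uv}(G_{uu}-g)-\frac{\langle\eta,\eta\rangle}{1+g}. \tag{10}$$

*(b) Let $v$ be cheap. Let $f^0\perp\mathbf1$ be a Laplacian eigenvector of $\Gamma\setminus\{v\}$ for $\bar\lambda_v$, and let $U=\operatorname{span}(\mathbf1,f^0)$ on that graph. Then the restriction of $U$ to $N$ is two-dimensional, and every $x\in U$ satisfies*

$$\operatorname{Var}_v(x)/a\le x^TMx\le\langle x,x\rangle\le\langle x,Rx\rangle . \tag{11}$$

*Proof.* (a) Put

$$x=G(e_u-e_v)+\eta_u\mathbf1-\frac{\eta_u}{1+g}\,\eta .$$

Then $x_v=0$ and, by (5), $\mathbf1^Tx=(n-1)\eta_u/(1+g)$. Away from $v$, we have $(L-I)x=e_u-\frac{\eta_u}{1+g}\mathbf1$. Thus $Mx=e_u$, and the entry $x_u$ gives (9). Multiplying by $w_{uv}$ and summing gives (10).

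(b) On $U$ we have $E_v=\bar\lambda_v\operatorname{Var}_v\le\operatorname{Var}_v$. So (7) gives the first two inequalities in (11). Since $M$ is positive definite, no nonzero member of $U$ vanishes on $N$. The last inequality follows from (8). □

### 4.3. The main estimate

**Proposition 1.** *Assume (4), and let $v$ maximize $G_{vv}$. If $v$ is cheap, then $\lambda<4$ and $nG_{vv}<1/8$.*

*Proof.* **Step 1: the trace of $R$ is close to two.** By (9) and the choice of $v$,

$$0<(M^{-1})_{uu}\le2\eta_u\qquad(u\ne v). \tag{12}$$

Let $u_0$ minimize $\eta$ on $N$, and put $y=2g-\eta_{u_0}$. By (5), $\langle\eta,\eta\rangle\ge(1+g)\eta_{u_0}$. Hence Lemma 2 gives

$$2\le\operatorname{tr}R\le2+y . \tag{13}$$

In particular, $0\le y<2g$, and $\xi:=ng$ is positive.

Put $\omega=k+h_{u_0}=2k-\eta_{u_0}$. By (6), $(k-a/2)^2+h_{u_0}^2\le a^2/4$, so

$$\omega\le\frac{1+\sqrt2}{2}\,a<0.406 .$$

Since also $\omega\le2k$,

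$$y=\omega-\frac2n\le\omega\Big(1-\frac1{nk}\Big)\le\frac{0.406\,\xi}{1+\xi}.$$

Define

$$\beta=\frac y{1-y},\qquad t=\frac{\xi}{\xi+1+a}\in(0,1).$$

The two bounds on $y$ give $\beta\le2g/0.594$ and $\beta\le0.406\,\xi/(1+0.594\,\xi)$. With $a<0.336$, these imply

$$\tfrac52a^2\beta\le g,\qquad \tfrac65\beta\le\tfrac56t . \tag{14}$$

**Step 2: some $f\in U$ is close to $\pm1$ on $N$.** Let $m_0$ be the mean of $f^0$ on $N$ with weights $w_{uv}$. By Lemma 2(b), $f^0$ is not constant on $N$. Therefore the continuous function

$$c\longmapsto\big\langle\,|f^0-c\mathbf1|,\ f^0-m_0\mathbf1\big\rangle$$

is positive for $c\le\min_Nf^0$ and negative for $c\ge\max_Nf^0$. Here absolute values are taken entrywise. Choose a zero $c$. Let $f$ be the positive multiple of $f^0-c\mathbf1$ for which $|f|$ has weighted mean one on $N$. Then

$$z=\mathbf1-|f|$$

is orthogonal to $U$ for $\langle\cdot,\cdot\rangle$. Put $Z=\langle z,z\rangle$.

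By (11), an orthonormal basis of $U|_N$ contributes at least two to $\operatorname{tr}R$. As $R$ is positive definite, (13) gives $\langle z,Rz\rangle\le yZ$. Also $E_v(z)\le E_v(f)\le\operatorname{Var}_v(f)$. Now (7) and (8) give $Z^2\le yZ\,(Z+\operatorname{Var}_v(f))$, and so

$$Z\le\beta\operatorname{Var}_v(f). \tag{15}$$

**Step 3: the two signs are almost balanced.** For $u\in N$, let $s_u=1$ if $f_u\ge0$ and $s_u=-1$ otherwise. Put

$$T_\pm=\sum_{u\in N:\ s_u=\pm1}w_{uv}\eta_u .$$

Take $x=\mathbf1\pm f\in U$. By (8), (11) and (12), $x_u^2\le2\eta_u\langle x,x\rangle$. Moreover, $x_u=z_u$ wherever $s_u=\mp1$. Summing over the other neighbors, and then using (11) and (15), yields

$$2T_\pm\ge1-\frac Z{\langle x,x\rangle}\ge1-\frac{aZ}{\operatorname{Var}_v(f)}\ge1-a\beta .$$

Since $T_++T_-=1+g$,

$$|T_+-T_-|\le g+a\beta . \tag{16}$$

**Step 4: a signing with two small eigenvalues.** Give each link $uv$ the sign $s_u$, and give all other links the sign $+1$. Let $B$ be the bilinear form of $L^\sigma-I$. Extend $f$ by $f_v=1$, and put $m=\sum_{j\ne v}f_j$.

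The links at $v$ contribute exactly $Z$ to $f^TL^\sigma f$. Since $\eta_v=0$, the signing changes $L\eta$ only at $v$. Using (5), we obtain

$$B(f,f)\le Z-1-\frac{m^2}{n-1},$$

$$B(f,\eta)=-gm-(T_+-T_-),$$

$$B(\eta,\eta)=-gnk=-g-ng^2 .$$

By (6), $\|\eta\|^2=nk^2+\|h\|^2\le k(nk+a)$. Testing with $\eta$ therefore gives

$$\mu_1\le1-t . \tag{17}$$

The vectors $f$ and $\eta$ are independent, because $f_v=1$, $\eta_v=0$ and $\eta\neq0$. Let $x=\rho f+b\eta$ with $\rho,b$ real. Expand $B(x,x)$, apply (16), and use the three inequalities

$$2|\rho bgm|\le\frac{\rho^2m^2}{n-1}+(n-1)b^2g^2,$$

$$2|\rho b|g\le\rho^2+b^2g^2,\qquad 2|\rho b|a\beta\le\beta\rho^2+a^2\beta b^2 .$$

The result is

$$B(x,x)\le\rho^2Z+\beta\rho^2+(a^2\beta-g)b^2 . \tag{18}$$

We have $\operatorname{Var}_v(x)\le\|x\|^2-\rho^2$. By (6), we also have $\operatorname{Var}_v(\eta)\le\|h\|^2-k^2\le a^2/4$. Thus (15) gives

$$\begin{aligned}\rho^2Z&\le\beta\operatorname{Var}_v(x-b\eta)\le\beta\Big(\tfrac65\operatorname{Var}_v(x)+6b^2\operatorname{Var}_v(\eta)\Big)\\&\le\tfrac65\beta\big(\|x\|^2-\rho^2\big)+\tfrac32a^2\beta b^2 .\end{aligned}$$

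Substituting into (18) and using (14),

$$B(x,x)\le\tfrac65\beta\|x\|^2+\big(\tfrac52a^2\beta-g\big)b^2\le\tfrac56t\|x\|^2 .$$

This holds on a two-dimensional space, so

$$\mu_2\le1+\tfrac56t . \tag{19}$$

**Step 5: comparison with Lemma 1.** The right side of (3) increases in each of $\mu_1,\mu_2$ on $[0,2]^2$. Hence (17) and (19) give

$$\lambda\le4-\frac t3+\frac{121\,t^2}{108\,\lambda}\le4-\frac t3+0.282\,t^2 . \tag{20}$$

Since $0<t<1$, it follows that $\lambda<4$.

If $\xi\ge1/8$, then $t>0.085$. The last expression in (20) is convex in $t$, and it is less than $3.975$ both at $t=0.085$ and at $t=1$. This contradicts (4), so $\xi<1/8$. □

## 5. THE LARGEST JAMMING COST

**Theorem 1.** *Let $\Gamma$ be a connected undirected graph with $n\ge3$ nodes and positive link weights. Let $v$ be any node at which the diagonal of $(L-\frac\lambda4I)^{-1}$ is largest. Then*

$$\bar\lambda_v>\frac\lambda4 .$$

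*For every $c>1/4$, there is a connected unweighted graph with $\max_i\bar\lambda_i<c\lambda$.*

*Proof.* Scale the weights so that $\lambda=4$. This does not change which diagonal entries are largest. By Proposition 1, $v$ is not cheap, so $\bar\lambda_v>1=\lambda/4$. The second statement follows from (1). □

For unweighted graphs, summing the trace identity separates the cycles from all other networks.

**Theorem 2.** *Let $\Gamma$ be a connected unweighted graph with $n\ge3$ nodes.*

*(a) If $\Gamma$ is not a cycle, then $\max_i\bar\lambda_i>\lambda/3.98$.*

*(b) If $n\ge410$, then*

$$\max_i\bar\lambda_i\ \ge\ \frac{\sin^2\big(\pi/(2n-2)\big)}{\sin^2(\pi/n)}\,\lambda,$$

*with equality if and only if $\Gamma$ is the cycle.*

*Proof.* (a) Give all links a common weight $w$ such that $\lambda=3.98$, and suppose that every node is cheap. Let $d_v$ be the number of neighbors of $v$, and let $\Delta=\max_vd_v$. Lemma 2(b) gives $d_v\ge2$ for all $v$. Since $\Gamma$ is not a cycle, $\Delta\ge3$.

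For any node $v$ and any $x$ supported on its neighbors, (7) gives

$$x^TMx\le E(x)\le2\Delta w\|x\|^2=2\Delta\langle x,x\rangle .$$

By (8), $\langle x,R_vx\rangle\ge\langle x,x\rangle/(2\Delta)$. Extend an orthonormal basis of $U|_N$ to one of $\mathbb R^N$. Applying (11) to the first two vectors and this bound to the rest, we get

$$\operatorname{tr}R_v\ge2+\frac{d_v-2}{2\Delta}.$$

When (10) is summed over $v$, the terms $w_{uv}(G_{uu}-G_{vv})$ cancel in pairs. Hence $\sum_v\operatorname{tr}R_v\le2n+2\operatorname{tr}G$, and

$$2\operatorname{tr}G\ge\frac1{2\Delta}\sum_v(d_v-2).$$

The sum on the right is a positive even integer and is at least $\Delta-2$. It is therefore at least $\max(2,\Delta-2)\ge\Delta/2$. So $n\max_vG_{vv}\ge\operatorname{tr}G\ge1/8$, which contradicts Proposition 1.

(b) The bounds $x(1-x^2/6)\le\sin x\le x$ for $x\ge0$ give

$$c_n\le\frac14\Big(\frac n{n-1}\Big)^2\Big(1-\frac{\pi^2}{6n^2}\Big)^{-2}.$$

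The right side decreases in $n$. At $n=410$ it is less than $0.25124$, which is less than $1/3.98$. The claim now follows from (a) and (1). □

## 6. A NODE THAT NEEDS NO SCANNING

Theorem 1 lets the authority discard a node without solving the game.

**Theorem 3.** *Consider the game (2) on a connected weighted graph with $n\ge3$ nodes, and assume that $C^*>\min_i\bar\lambda_i$.*

*(a) If $C^*\le\lambda/4$, then the node $v$ of Theorem 1 has $p_v=q_v=0$ in every stationary equilibrium.*

*(b) For every $c>1/4$, on all sufficiently long unweighted cycles with $C^*=c\lambda$, the unique stationary equilibrium is $p_i=q_i=1/n$ for all $i$.*

*Proof.* Let $j$ be a node of smallest cost. Write $V=V_\gamma$ and $D=C_h+\gamma V$, so that $D-V=(1-\gamma)(C^*-V)$.

If $V>C^*$, then every entry of column $j$ is below $V$, which is impossible. If $V\le\bar\lambda_j$, then $D>V$, and uniform scanning earns more than $V$ against every column, which is also impossible. Thus

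$$\bar\lambda_j<V\le C^*,\qquad V\le D . \tag{21}$$

(a) By Theorem 1, $\bar\lambda_v>C^*\ge V$, so $v\ne j$. Against an optimal $p$, each column $i$ pays

$$p_iD+(1-p_i)\bar\lambda_i\ge V . \tag{22}$$

For $i=j$, this forces $p_j>0$. Hence $p_v<1$, and (22) is strict for $i=v$. It follows that $q_v=0$.

Suppose that $p_v>0$. Then $p_j<1$, and (22) for $i=j$ forces $D>V$. Spread a small part of $p_v$ equally over the other nodes. Column $v$ still pays more than $V$. Every other column now does too, because its payoff is affine in $p_i$, was at least $V$, and equals $D>V$ at $p_i=1$. This contradicts the fact that $V$ is the value.

(b) By (1), for large $n$ all nodes have the same cost $\bar\lambda=c_n\lambda<C^*$. The matrix (2) is then $\bar\lambda J+(D-\bar\lambda)I$, and $D>\bar\lambda$ by (21). The authority thus maximizes $\min_ip_i$, and the jammer minimizes $\max_iq_i$. Both problems have the uniform vector as their only solution. □

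## 7. CONCLUSIONS

A connected weighted network on at least three nodes always has a node whose loss leaves more than a quarter of its Fiedler value. One resolvent identifies such a node, and long cycles show that the constant cannot be raised. Among connected unweighted networks with a given number $n\ge410$ of nodes, the cycle is the unique worst case.

The constants $3.98$ and $410$ have not been optimized. We have not determined the best constant for unweighted graphs other than cycles, or whether the cycle is extremal for every $n\ge3$. Since a connected graph has at least two nodes that are not cut vertices, it is also natural to ask whether two nodes always have cost above $\lambda/4$.

## REFERENCES

1. Liu Y, Garnaev A, Trappe W. Connectivity jamming game for physical layer attack in peer to peer networks. arXiv:1711.10955, 2017.
2. Fiedler M. Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal* 1973; **23**(2): 298–305.
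3. Kirkland S. Algebraic connectivity for vertex-deleted subgraphs, and a notion of vertex centrality. *Discrete Mathematics* 2010; **310**(4): 911–921.
4. Chen PY, Hero AO. Deep community detection. arXiv:1407.6071, 2014.
5. Bahmani S, Romberg J, Tetali P. Algebraic connectivity under site percolation in finite weighted graphs. arXiv:1612.05986, 2016.
6. Kurasov P, Malenova G, Naboko S. Spectral gap for quantum graphs and their connectivity. arXiv:1302.5022, 2013.
7. Hersch J. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *Comptes Rendus de l'Académie des Sciences de Paris, Série A* 1970; **270**: 1645–1648.
8. Petty CM. Surface area of a convex body under affine transformations. *Proceedings of the American Mathematical Society* 1961; **12**: 824–828.
9. Milman E. A sharp centro-affine isospectral inequality of Szegő–Weinberger type and the $L^p$-Minkowski problem. arXiv:2103.02994, 2021.
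10. Crosson E, Albash T, Hen I, Young AP. De-signing Hamiltonians for quantum adiabatic optimization. arXiv:2004.07681, 2020.
11. Foster RM. The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*. J. W. Edwards: Ann Arbor, 1949; 333–340.
12. Devriendt K, Lambiotte R. Discrete curvature on graphs from the effective resistance. arXiv:2201.06385, 2022.
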